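# The Detection Exponent of the Cross-Validated Least-Squares Two-Sample Test Can Depend on the Significance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares two-sample test (LSTT) is a permutation test built on a Pearson divergence estimator whose Gaussian width and regularization parameter are chosen by cross-validation. Its convergence theory treats tuning parameters fixed in advance. In this paper, we give examples in which this theory cannot be extended to the cross-validated procedure, and we determine the exact exponent of the loss. We consider two samples of size $n$ on a cube of fixed dimension $d$, with a positive Lipschitz base density. The candidates form a geometric grid, with widths down to $n^{-2/d}$ and regularization parameters down to $n^{-b}$, where $2/3<b<1$. Under the null hypothesis, the estimator equals $n^{-U}$ with $U$ asymptotically uniform on $[1-b,1/2]$, and the adaptive LSTT of nominal level $\alpha$ has limiting type-I error $2\alpha-\alpha^2$. For $\alpha<(3b-2)/(2b-1)$ and smooth alternatives of fixed shape with divergence of order $n^{-t}$, $0<t<b$, the limiting power drops from one to zero at $t=1-b+\alpha(b-1/2)$. A single fixed candidate from the same grid detects all of these alternatives.

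**Keywords**

two-sample test, density ratio estimation, cross-validation, permutation test, detection boundary, Pearson divergence.

## 1 Introduction

A kernel two-sample test cannot be run until its tuning parameters have been chosen. We study how much power can be lost when they are chosen by cross-validation.

### 1.1 Motivation of the Analysis

Sugiyama et al. (2011) introduced the *least-squares two-sample test* (LSTT). It estimates the density ratio by *unconstrained least-squares importance fitting* (uLSIF; Kanamori et al., 2009), converts the result into an estimate of the Pearson divergence, and calibrates this estimate by permutation. A principal argument for the approach is that the tuning parameters can be cross-validated. Yamada et al. (2013) carried the approach over to relative density ratios.

For a fixed kernel and a deterministic regularization parameter, Sugiyama et al. (2011) proved that the divergence estimator is $\mathcal O_p((\log n/n)^{2/(2+\gamma)})$ under the null hypothesis, where $0<\gamma<1$ depends on the kernel. They left its asymptotic distribution open. Their algorithm, however, repeats the cross-validation on every permuted dataset. Its critical value is therefore governed by what cross-validation selects when there is nothing to learn.

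### 1.2 Methods of Tuning Kernel Tests

It is classical that estimation and testing call for different amounts of smoothing (Ingster & Suslina, 2003). Hart (1997) reviews lack-of-fit tests with data-driven smoothing.

The *maximum mean discrepancy* (Gretton et al., 2012) with a fixed kernel is suboptimal for alternatives separated in $\chi^2$-type distances (Balasubramanian et al., 2021; Hagrass et al., 2024). Optimal or nearly optimal rates are recovered by spectral regularization and by aggregating separately calibrated tests (Hagrass et al., 2024; Schrab et al., 2023). Ribero et al. (2026) gave power guarantees for $f$-divergence tests based on density ratios with a prescribed regularization parameter. In these results, the significance level does not affect the exponent of $n$.

The closest work known to us is Li (2025), on kernel specification tests. It shows that the cross-validated width and regularization parameter have a random limit under the null hypothesis. There the regularization parameter is bounded away from zero and is selected on a separate sample, and the test keeps its sensitivity to $n^{-1/2}$-alternatives.

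### 1.3 Cross-Validation over a Growing Grid

We analyze LSTT on a geometric grid that grows with $n$ and includes widths smaller than the typical spacing of the samples. One might expect cross-validation to discard such widths. Under our alternatives it does. Under the null hypothesis it selects them, and the selected width is asymptotically uniform on a logarithmic scale.

As a result, different quantiles of the permutation distribution are different powers of $n$. For this grid and positive Lipschitz densities on a cube, we obtain the null limit law, the limiting type-I error, and the exact detection exponent along smooth alternatives. We know of no earlier result of this kind for a cross-validated kernel test.

### 1.4 Organization of This Paper

Section 2 recalls LSTT and specifies the examples. Section 3 gives the null distribution of the divergence estimator. Section 4 treats the errors of the test and compares it with fixed tuning, and Section 5 concludes. All proofs are in the appendices.

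## 2 Least-Squares Two-Sample Test

In this section, we fix the algorithm and the assumptions used throughout the paper.

### 2.1 Density Ratio and Divergence Estimation

Let $\mathcal X=\{x_i\}_{i=1}^n$ and $\mathcal X'=\{x'_j\}_{j=1}^n$ be independent i.i.d. samples from $P$ and $P'$, with densities $p$ and $p'$ and empirical measures $P_n$ and $P'_n$. The density ratio is $r=p/p'$, and the Pearson divergence is $\rho=\frac12\int(r-1)^2p'$. Put

$$K_\sigma(x,y)=\exp\left(-\frac{\|x-y\|^2}{2\sigma^2}\right),\qquad r_{\boldsymbol\theta}=\theta_0+\sum_{i=1}^n\theta_iK_\sigma(\cdot,x_i).$$

The uLSIF solution is $\widehat r=r_{\widehat{\boldsymbol\theta}}$, where

$$\widehat{\boldsymbol\theta}=\operatorname*{argmin}_{\boldsymbol\theta}\left[\tfrac12P'_nr_{\boldsymbol\theta}^2-P_nr_{\boldsymbol\theta}+\tfrac\lambda2\|\boldsymbol\theta\|^2\right].\tag{1}$$

The divergence is estimated by

$$\widehat{\mathrm{PE}}=\tfrac12P_n\widehat r-P'_n\widehat r+\tfrac12 .$$

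### 2.2 Model Selection and Permutation

Each sample is randomly divided into $M$ folds of equal size, where $M\ge2$ is fixed and divides $n$. Let $P_{(m)}$ and $P'_{(m)}$ be the empirical measures of the $m$-th folds. Let $\widehat r_m$ be the uLSIF solution computed from the other folds alone, which also supply its kernel centers.¹ The selected pair $(\widehat\sigma,\widehat\lambda)$ minimizes

$$\widehat J^{\mathrm{CV}}=\frac1M\sum_{m=1}^M\left[\tfrac12P'_{(m)}\widehat r_m^2-P_{(m)}\widehat r_m\right],$$

with ties broken by any fixed rule. We write $\widehat{\mathrm{PE}}(\mathcal X,\mathcal X')$ for the full-sample estimator at this pair.

The *plain* p-value $\widehat p$ is the fraction of $T$ independent random permutations of the pooled sample whose estimate exceeds $\widehat{\mathrm{PE}}(\mathcal X,\mathcal X')$. The *reciprocal* p-value $\widehat p'$ is obtained by exchanging the two samples. Every evaluation of the estimator draws new folds and repeats the model selection. The *adaptive* LSTT rejects when $\min(\widehat p,\widehat p')\le\alpha$. We fix $\alpha\in(0,1)$ and let $T\to\infty$ with $n$.

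¹ This follows Section 2.4 of Sugiyama et al. (2011). Their pseudo code also keeps the held-out points as kernel centers. Our proofs do not cover that variant.

### 2.3 Formulation of the Examples

Fix $b\in(2/3,1)$, which is the range of the exponent $2/(2+\gamma)$ above. The candidates are all pairs with

$$\sigma\in\{4^{-j}:j\ge0\}\cap[n^{-2/d},1],\qquad\lambda\in\{2^{-l}:l\ge0\}\cap[n^{-b},1].\tag{2}$$

Let $q$ be any strictly positive Lipschitz density on $[0,1]^d$, with $d$ fixed. Let $\psi\ne0$ be any infinitely differentiable function with compact support in $(0,1)^d$ and $\int\psi q=0$. We consider

$$\mathrm H_0:\ p=p'=q,\qquad\qquad\mathrm H_t:\ p=q(1+n^{-t/2}\psi),\quad p'=q(1-n^{-t/2}\psi),$$

where $t>0$. Under $\mathrm H_t$ we have $\rho\asymp n^{-t}$. These alternatives are easy: comparing the two sample means of $\psi$ detects them for every $t<1$.

## 3 Divergence Estimation under the Null Hypothesis

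In this section, we describe the null distribution of the cross-validated estimator.

### 3.1 Positivity of the Estimator

Let $\boldsymbol\varphi=(1,K_\sigma(\cdot,x_1),\dots,K_\sigma(\cdot,x_n))^\top$, and put

$$\boldsymbol h=P_n\boldsymbol\varphi,\qquad\boldsymbol h'=P'_n\boldsymbol\varphi,\qquad\boldsymbol R=(P'_n\boldsymbol\varphi\boldsymbol\varphi^\top+\lambda\boldsymbol I)^{-1}.$$

Substituting $\widehat{\boldsymbol\theta}=\boldsymbol{Rh}$ gives

$$2\widehat{\mathrm{PE}}=D_1+D_2,\tag{3}$$

where

$$D_1=(\boldsymbol h-\boldsymbol h')^\top\boldsymbol R(\boldsymbol h-\boldsymbol h'),\qquad D_2=1-\boldsymbol h'^\top\boldsymbol R\boldsymbol h'=\min_{\boldsymbol\theta}\left[P'_n(r_{\boldsymbol\theta}-1)^2+\lambda\|\boldsymbol\theta\|^2\right].$$

Thus the estimator is always positive, and we may define

$$U=-\frac{\log\widehat{\mathrm{PE}}(\mathcal X,\mathcal X')}{\log n},\qquad U'=-\frac{\log\widehat{\mathrm{PE}}(\mathcal X',\mathcal X)}{\log n}.$$

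### 3.2 Theoretical Properties

Let $F$ be the distribution function of the uniform law on $[1-b,1/2]$.

**Theorem 1.** *In the setting of Section 2, under $\mathrm H_0$,*

$$\widehat{\mathrm{PE}}(\mathcal X,\mathcal X')=\frac{1+o_p(1)}{2n\widehat\lambda}.$$

*Moreover, for all real $x$ and $x'$,*

$$\mathrm{Prob}\left(U\le x,\ U'\le x'\mid\mathcal X\cup\mathcal X'\right)\to F(x)F(x')\quad\text{in probability}.$$

The proof is in Appendix B.

The convergence rate is therefore itself random, and it is no faster than $n^{-1/2+o_p(1)}$. The rate $o_p(n^{-2/3})$ known for deterministic tuning does not survive cross-validation over (2).

The mechanism is as follows. When $\sigma\ll n^{-1/d}$, the fitted ratio is nearly $1$ plus a spike of height about $1/(n\lambda)$ at each $x_i$. Accidental near-coincidences between training and validation points can make these spikes look useful. After optimizing over $\lambda$, the apparent benefit has asymptotically the same distribution at every width well inside $[n^{-2b/d},n^{-1/d}]$. These widths thus compete on equal terms, although their spike heights range from about $n^{b-1}$ down to $n^{-1/2}$. The divergence estimate is half the winning height.

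## 4 Errors of the Test

In this section, we derive the limiting errors of LSTT and then compare it with a test that uses one fixed candidate. The proofs are in Appendix C.

### 4.1 Type-I Error

**Theorem 2.** *In the setting of Section 2, under $\mathrm H_0$, the pair $(\widehat p,\widehat p')$ converges in distribution to two independent uniform variables on $[0,1]$. Hence the type-I error of the adaptive LSTT tends to $2\alpha-\alpha^2$.*

The plain and reciprocal tests use the same data, yet taking the smaller p-value costs as much as running two independent tests. A nominal level of $0.05$ becomes $0.0975$.

### 4.2 Type-II Error

**Theorem 3.** *In the setting of Section 2, assume $\mathrm H_t$ with $0<t<b$.*

*(i) If $t<b/2$, both $\widehat p$ and $\widehat p'$ converge in probability to $F(t)$. If $t\ge b/2$, both are at least $F(b/2)-o_p(1)$.*

*(ii) Suppose $\alpha<F(b/2)=(3b-2)/(2b-1)$, and let*

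$$\kappa=1-b+\alpha\left(b-\tfrac12\right).$$

*Then the power of the plain, reciprocal, and adaptive LSTT tends to $1$ if $t<\kappa$ and to $0$ if $t>\kappa$.*

The condition in (ii) holds for every $\alpha<1/2$ when $b\ge3/4$. For $\kappa<t<b$, the test eventually rejects less often than it does under the null hypothesis. At $\alpha=0.05$, we have $\kappa=0.12$ for $b=0.9$ and $\kappa=0.0345$ for $b=0.99$. Enlarging the grid thus worsens the exponent, and $\kappa\to\alpha/2$ as $b\to1$.

### 4.3 Comparison with Fixed Tuning

Let $\sigma_0$ be the largest candidate width with $\sigma_0^{-d}\ge n^{(1-b)/4}$, and let $\lambda_0$ be the smallest candidate value of $\lambda$. Neither depends on $q$, $\psi$, or $t$.

**Theorem 4.** *In the setting of Section 2, assume $\mathrm H_t$ with $0<t<b$.*

*(i) If $(\sigma_0,\lambda_0)$ is used in place of cross-validation, both p-values tend to $0$ in probability.*

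*(ii) At the cross-validated pair, $\int(\widehat r_m-r)^2p'\le n^{-b+o_p(1)}$ for every fold $m$.*

By (i), the loss in Theorem 3 is caused by the tuning and not by the divergence estimator. By (ii), cross-validation on the observed data does find the signal, since the squared estimation error is negligible relative to $\rho$. The power is lost on the permuted datasets.

## 5 Conclusions

For the grid (2) and the densities of Section 2.3, we obtained the null limit law of the cross-validated divergence estimator, the limiting type-I error of LSTT, and its detection exponent. The exponent is an affine function of the significance level. Since $\kappa$ can be made arbitrarily small, LSTT has no polynomial separation guarantee whose exponent holds for all levels and all grids of the form (2), even along one smooth family of alternatives.

The examples rely on candidate widths below $n^{-1/d}$, and we make no claim about grids that exclude them. The results are also asymptotic. The proof compares iterated logarithms, so it does not quantify the effect at practical sample sizes. Finite-sample versions, and versions in which $d$ grows with $n$, remain open.

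## A Preliminary Bounds

The bounds in this appendix hold under both $\mathrm H_0$ and $\mathrm H_t$. Positive constants $c,C$ do not depend on $n$ or on the candidate. We take $n$ large, so that $p$, $p'$, and $r$ are bounded above and away from zero.

A *fit* is the solution of (1) for one candidate, computed from the full data or from one training part. Its sample size is $N\in\{n,n-n/M\}$, and its empirical measures are $P_N$ and $P'_N$. For functions, $\|\cdot\|$ and $\|\cdot\|_N$ denote the norms of $L_2(P')$ and $L_2(P'_N)$. Write

$$k=\sigma^{-d},\qquad\nu=1+n/k,\qquad\varepsilon=\frac{1-b}4<\frac1{12},\qquad k_0=\sigma_0^{-d}\asymp n^\varepsilon,\qquad\bar k=\max(k,k_0),$$

$$\phi_i=K_\sigma(\cdot,x_i),\qquad\Phi\boldsymbol w=\sum_{i=1}^Nw_i\phi_i,\qquad\widehat{\boldsymbol\theta}=(a_0,\boldsymbol a),\qquad g=\Phi\boldsymbol a,\qquad u=\widehat r-r.$$

Let $\eta(h)=P_Nh-P'_N(rh)$. The normal equations of (1) are

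$$\lambda\boldsymbol a=\boldsymbol y-\boldsymbol e,\qquad\lambda a_0=1-P'_N\widehat r,\qquad\text{where }y_i=\eta(\phi_i),\quad e_i=P'_N(u\phi_i).\tag{4}$$

**Convention.** Assertions about random quantities hold with probability tending to one, simultaneously over all fits under discussion. We write $X\preceq Y$ for $X\le(\log n)^CY$ in this sense. There are $\mathcal O(\log^2n)$ fits. Hence, by Markov's inequality, a bound on an expectation or conditional expectation gives the corresponding $\preceq$ bound.

Divide the cube into $k$ cells of side $\sigma$. By Chernoff's bound, every cell contains $\preceq\nu$ sample points. Therefore $\sup_x\sum_{z\in\mathcal X\cup\mathcal X'}K_\sigma(x,z)\preceq\nu$. Since $(\Phi\boldsymbol w)^2\le(\sum_i\phi_i)(\sum_iw_i^2\phi_i)$, for all $\boldsymbol w$ we have

$$\|\Phi\boldsymbol w\|\preceq\sqrt{\nu/k}\,\|\boldsymbol w\|,\qquad\|\Phi\boldsymbol w\|_N\preceq\nu n^{-1/2}\|\boldsymbol w\|.\tag{5}$$

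For a deterministic linear space $V$, expansion in an orthonormal basis gives

$$\mathrm E\sup_{h\in V,\,\|h\|=1}\eta(h)^2\le C\dim(V)/n.\tag{6}$$

Let $\mathcal F$ consist of the functions $c_0+c_1r+\int K_\sigma(\cdot,y)\,\mathrm d\mu(y)$ for which $|c_0|$, $|c_1|$, and the total variation of $\mu$ are at most $n^3$. It contains $\widehat r$ and $u$, because $\|\widehat{\boldsymbol\theta}\|\le\sqrt{n+1}/\lambda$.

**Lemma 1.** *Put $\|h\|_+=\|h\|+n^{-10}$. Uniformly over $h\in\mathcal F$,*

$$\|h\|_\infty\preceq\bar k^{1/2}\|h\|_+,\qquad\|h\|_N\preceq(1+\bar k/n)^{1/2}\|h\|_+,\qquad|\eta(h)|\preceq(\bar k/n)^{1/2}\|h\|_+.$$

*If $\bar k\le n^{1/3}$, then also $\big|\|h\|_N-\|h\|\big|\le n^{-1/7}\|h\|_+$.*

*Proof.* Let $V$ be the space of piecewise polynomials of degree less than $i=\lceil\log n\rceil$ on the $\bar k$ cells of side $\min(\sigma,\sigma_0)$. By the Fourier representation of the Gaussian, its $i$-th directional derivatives are bounded by $\sigma^{-i}\sqrt{i!}$. Its Taylor remainder on a cell is thus at most $d^{i/2}/\sqrt{i!}$, which is smaller than any power of $n$. Each derivative of $r$ is bounded uniformly in $n$, and $\sigma_0\le n^{-\varepsilon/d}$, so a Taylor polynomial of large fixed degree suffices for $r$. Hence every $h\in\mathcal F$ is uniformly within $n^{-12}$ of $V$, and it is enough to consider $h\in V$.

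We have $\dim V\preceq\bar k$. Expansion in Legendre polynomials on each cell $\mathcal Q$ gives $\sup_{\mathcal Q}h^2\preceq\bar k\int_{\mathcal Q}h^2p'$. This proves the first bound and, together with the cell counts, the second. The third follows from (6).

For an orthonormal basis $(h_j)$ of $V$, the first bound gives $\sum_jh_j^2\preceq\bar k$ pointwise. The empirical Gram matrix therefore differs from the identity by $\preceq\bar k/\sqrt n$ in Frobenius norm. This proves the last claim. □

From now on we drop the term $n^{-10}$, which is negligible in every application. Multiplying (4) by $\widehat{\boldsymbol\theta}$ and using Lemma 1, we get

$$\lambda\|\widehat{\boldsymbol\theta}\|^2=\eta(r)+\eta(u)-P'_N(u\widehat r)\preceq n^{-1/2}+\|u\|\qquad\text{if }\bar k\le n^{1/3},\ \|u\|\le1.\tag{7}$$

**Lemma 2.** *If $k\ge n^{1-\varepsilon}$, then*

$$\|\widehat r\|_\infty\le2,\qquad\max_{i\ge1}|a_i|\preceq\frac\nu{n\lambda},\qquad\|g\|\preceq\frac{\nu^{3/2}}{\lambda\sqrt{kn}}.$$

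*Proof.* From $\lambda a_i=P_N\phi_i-P'_N(\widehat r\phi_i)$ we get $|a_i|\preceq\nu(1+\|\widehat r\|_\infty)/(n\lambda)$. Since $\nu^2/(n\lambda)\le4n^{-2\varepsilon}$, it follows that $\|g\|_\infty\preceq n^{-2\varepsilon}(1+\|\widehat r\|_\infty)$. The identity $(1+\lambda)a_0=1-P'_Ng$ gives $\|\widehat r\|_\infty\le1+2\|g\|_\infty$. These inequalities yield the first two claims, and (5) yields the third. □

Let $u_m=\widehat r_m-r$ and $\eta_m(h)=P_{(m)}h-P'_{(m)}(rh)$. Up to a term that does not depend on the candidate, $\widehat J^{\mathrm{CV}}$ is the average over $m$ of

$$S_m=\tfrac12P'_{(m)}u_m^2-\eta_m(u_m).$$

**Lemma 3.** *Let $\mathcal C$ be a deterministic set of candidates, and let $1\le L\le\log n$ satisfy $|\mathcal C|e^{-L}\to0$. Then, on $\mathcal C$,*

$$\tfrac14\|u_m\|^2-CL/n\le S_m\le\|u_m\|^2+CL/n.$$

*Proof.* Lemma 1 for $k<n^{1-\varepsilon}$, and Lemma 2 otherwise, give $\|u_m\|_\infty\le C+n^{1/2-\varepsilon/3}\|u_m\|$. Condition on training data with this property. By Bernstein's inequality, outside an event of probability $Ce^{-L}$,

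$$|\eta_m(u_m)|\le C\|u_m\|\sqrt{L/n}+C\|u_m\|_\infty L/n,$$

$$\left|P'_{(m)}u_m^2-\|u_m\|^2\right|\le\tfrac18\|u_m\|^2+C\|u_m\|_\infty^2L/n.$$

Substitute the bound on $\|u_m\|_\infty$ and take a union bound. □

**Lemma 4.** *Let $k\ge k_0$ and $\tau=\nu/(\lambda\sqrt{kn})$. Every such fit satisfies at least one of the following:*

*(a) $k\le n$ and $\|u\|^2\succeq k/n$;*

*(b) $\|g\|\preceq\tau\preceq\|u\|$.*

*Proof.* We first show that

$$c\nu/n\le\|\boldsymbol y\|^2\preceq\nu/n.\tag{8}$$

The upper bound follows from $\mathrm Ey_i^2\le C(n^{-2}+(nk)^{-1})$.

For the lower bound, condition on $\mathcal X$. Then $\boldsymbol y=\bar{\boldsymbol y}-N^{-1}\sum_j\boldsymbol\zeta_j$, where $\bar y_i=P_N\phi_i-P\phi_i$ and the $\boldsymbol\zeta_j$ are the centered versions of the i.i.d. vectors $(r(x'_j)\phi_i(x'_j))_i$. Let $\boldsymbol\Sigma$ be the conditional covariance of $\boldsymbol y$. Each coordinate of $\boldsymbol\zeta_j$ has variance at least $c/k$, so $\operatorname{tr}\boldsymbol\Sigma\ge c/k$. Also $\bar y_i\ge1/N-C/k$. Consequently

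$$\mathcal M:=\mathrm E(\|\boldsymbol y\|^2\mid\mathcal X)=\|\bar{\boldsymbol y}\|^2+\operatorname{tr}\boldsymbol\Sigma\ge c(1/k+1/n)=c\nu/n.$$

By (5), $\|\boldsymbol\Sigma\|\preceq\nu/(kn)$. The cell counts give $\|\boldsymbol\zeta_j\|^2\preceq\nu$ for every value of $x'_j$. Hence

$$\operatorname{Var}(\|\boldsymbol y\|^2\mid\mathcal X)\le C\left(\|\bar{\boldsymbol y}\|^2\|\boldsymbol\Sigma\|+\operatorname{tr}\boldsymbol\Sigma^2+N^{-3}\mathrm E(\|\boldsymbol\zeta_1\|^4\mid\mathcal X)\right)\preceq\mathcal M\,\frac\nu n\left(\frac1k+\frac1n\right).$$

This is $\preceq n^{-\varepsilon}\mathcal M^2$, so Chebyshev's inequality proves (8).

Suppose that $\|\boldsymbol e\|>\|\boldsymbol y\|/2$. By (5) and Lemma 1, $\|\boldsymbol e\|\preceq\nu n^{-1/2}(\nu k/n)^{1/2}\|u\|$. Thus $\|u\|\succeq\nu^{-1}\sqrt{n/k}$. For $k\le n$, this is (a). For $k>n$, it gives $\|u\|\succeq\tau$ because $\lambda\ge1/n$, and Lemma 2 completes (b).

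Suppose instead that $\|\boldsymbol e\|\le\|\boldsymbol y\|/2$. Then (4), (5), and (8) give $\|g\|\preceq\tau$ and

$$\eta(g)=\boldsymbol y^\top\boldsymbol a\ge\frac{\|\boldsymbol y\|^2}{2\lambda}\ge c\tau\sqrt{k/n}.$$

On the other hand, $g=u+(r-a_0)$. Apply Lemma 1 to $u$ and (6) to the span of $1$ and $r$. This gives

$$\eta(g)\preceq\sqrt{k/n}\,\|u\|+n^{-1/2}(\|u\|+\tau).$$

Since $k\ge n^\varepsilon$, the two displays imply $\tau\preceq\|u\|$. □

## B Proof of Theorem 1

We use three published results.

**Proposition 1** (Yurinskii's coupling; Pollard, 2002, Chapter 10). *Let $S$ be a sum of independent centered vectors $\zeta_i$ in $\mathbb R^D$. For $\delta>0$, put $\beta=D\delta^{-3}\sum_i\mathrm E\|\zeta_i\|^3$. Then $S$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that $\mathrm{Prob}(\|S-G\|>3\delta)\le C\beta(1+|\log\beta|/D)$.*

**Proposition 2** (Diaconis & Freedman, 1980, Theorem 4). *For an urn of $N$ balls with $c$ colors, the laws of the color sequences of $m$ draws with and without replacement are within $2cm/N$ in variation distance.*

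**Proposition 3** (Normal comparison; Leadbetter et al., 1983, Section 4.2). *Let $G_i$ be jointly Gaussian standard variables whose correlations satisfy $|c_{ij}|\le c_*<1$ for $i\ne j$. Then*

$$\Big|\mathrm{Prob}(G_i\le x_i\ \forall i)-\prod_i\mathrm{Prob}(G_i\le x_i)\Big|\le C(c_*)\sum_{i<j}|c_{ij}|\exp\left(-\frac{x_i^2+x_j^2}{2(1+c_*)}\right).$$

In this appendix $r=1$. Cross-validation maximizes the *gain*

$$W=-\frac nM\sum_{m=1}^MS_m.$$

Put $s=1/(\lambda\sqrt k)$, which is a power of two. For large constants $B$ and $A\ge2B$, chosen below in this order, call a candidate *central* if

$$n(\log n)^A\le k\le n^{2b}(\log n)^{-A},\qquad(\log n)^{-B}\le s\le(\log n)^B.\tag{9}$$

At each central width, every power of two in this range of $s$ occurs in the grid (2).

### Step 1. Excluding the widths with $k<k_0$

Let $D=\lceil(\log\log n)^2\rceil$. We show that these fits satisfy $n\|u\|^2\ge D/100$. Lemma 3 with $L=3\log\log n$ then gives $W<0$.

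Let $\mathcal T$ be the integral operator of $K_\sigma$ on $L_2(q)$, and let $\mu$ be its $(D+1)$-th largest eigenvalue. For a univariate polynomial $w$ of degree at most $D$, put

$$f(x)=q(x)^{-1}e^{\|x\|^2/(2\sigma^2)}\,w(x^{(1)}/\sigma)\,1_{[0,\sigma]^d}(x).$$

Then $\|f\|^2\le C\sigma^d\int_0^1w^2$. Expanding $e^{x^\top y/\sigma^2}$ in monomials gives

$$\langle f,\mathcal Tf\rangle\ge\frac{\sigma^{2d}}{D!}\sum_{i=0}^D\left(\int_0^1z^iw(z)\,\mathrm dz\right)^2\ge\frac{\sigma^{2d}}{C^DD!}\int_0^1w^2.$$

The last step uses Cauchy–Schwarz and the bound $C^D(\int w^2)^{1/2}$ on the coefficient vector of $w$, which follows from its Legendre expansion. By the min-max principle, $\mu\ge n^{-\varepsilon-o(1)}$.

In the span of the first $D+1$ eigenfunctions, choose a $D$-dimensional space $V$ of mean-zero functions. Since $\|\mathcal Tf\|_\infty\le\|f\|$, a unit vector $h\in V$ satisfies

$$\|h\|_\infty\le\|\mathcal T^{-1}h\|\le\mu^{-1},\qquad\|\mathcal T^{-1}h\|_\infty\le\mu^{-2}.$$

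The values of $\sqrt{N/2}\,\eta$ on an orthonormal basis of $V$ form a vector with identity covariance. The third moments of its summands add up to at most $n^{-1/2+3\varepsilon+o(1)}$. By Proposition 1, it is within distance $1$ of a standard Gaussian vector, except with probability at most $n^{-1/5}$. Also $\mathrm{Prob}(\chi^2_D\le D/4)\le e^{-D/4}=o(1/\log n)$. Thus, simultaneously for all these widths, some unit $h\in V$ satisfies

$$\eta(h)\ge\tfrac12\sqrt{D/n}.\tag{10}$$

Put $w_i=(\mathcal T^{-1}h)(x_i)/N$ and $\widetilde h=\Phi\boldsymbol w$. Then $\|\boldsymbol w\|\le\mu^{-2}N^{-1/2}$. A variance bound for each basis element gives $\|\widetilde h-h\|\preceq\mu^{-1}n^{-1/2}$. By Lemma 1, $\eta(\widetilde h-h)=o(n^{-1/2})$.

Suppose now that $\|u\|<\frac1{10}\sqrt{D/n}$. By (7) and $\lambda\le1$, we have $\lambda\|\boldsymbol a\|\preceq n^{-1/4}$. Hence $\lambda|\boldsymbol a^\top\boldsymbol w|\le n^{-3/4+2\varepsilon+o(1)}=o(n^{-1/2})$. Equation (4) and Lemma 1 give

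$$\eta(\widetilde h)=P'_N(u\widetilde h)+\lambda\boldsymbol a^\top\boldsymbol w\le2\|u\|+o(n^{-1/2}),$$

which contradicts (10).

### Step 2. Bounding the gain of the other non-central candidates

Let $k_0\le k\le n$. In case (a) of Lemma 4, $n\|u\|^2\succeq n^\varepsilon$. In case (b), $|a_0-1|\le\|u\|+\|g\|\preceq\|u\|$, and (4) gives $\lambda|a_0|=|P'_Nu|\preceq\|u\|$. Hence $\lambda\preceq\|u\|$, and

$$n\|u\|^2\succeq n\lambda\tau\ge n/k.$$

For a large constant $A_0$, all fits with $k_0\le k\le n(\log n)^{-A_0}$ therefore satisfy $n\|u\|^2\ge\log n$. By Lemma 3, these candidates have $W<0$.

Now let $k>n(\log n)^{-A_0}$, so that $\nu\preceq1$. Take $B$ large and distinguish three cases.

- If $s>(\log n)^B$, Lemma 4 gives $n\|u\|^2\succeq\min(k,s^2)$. Hence $W<0$ as before.
- If $s<(\log n)^{-B}$, Lemma 2 gives $\|g\|\preceq s/\sqrt n$. Since $\eta_m$ vanishes on constants, $-nS_m\le n|\eta_m(g)|\preceq\sqrt n\|g\|\preceq s$. Hence $W\le1$.
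- Otherwise $k=(\lambda s)^{-2}\le n^{2b}(\log n)^{2B}$. Only $\mathcal O((\log\log n)^2)$ such candidates are non-central, and we apply Lemma 3 to them with $L=3\log\log\log n$.

Together with Step 1, this proves that

$$W\le C\log\log\log n\quad\text{for every non-central candidate.}\tag{11}$$

### Step 3. Expanding the gain and the estimator at central candidates

The logarithmic factors hidden in $\preceq$ below may depend on $B$, but not on $A$.

We use two moment calculations. First, since $q$ is Lipschitz on the cube,

$$\iint K_\sigma(x,y)q(x)q(y)\,\mathrm dx\,\mathrm dy=(2\pi)^{d/2}\sigma^d\left(\int q^2+\mathcal O(\sigma)\right).\tag{12}$$

Second, a sum of $K_\sigma$ over a prescribed set of order $n^2$ pairs of sample points has variance $\mathcal O(n^2/k+n^3/k^2)$, because only overlapping pairs are dependent. Its relative variance is therefore $\mathcal O(k/n^2+1/n)$. These facts also apply to $K_\sigma^2=K_{\sigma/\sqrt2}$.

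By Lemma 2, both $y_i$ and $\lambda a_i$ differ from $1/N$ by at most $(2/N)\sum_{z\ne x_i}K_\sigma(z,x_i)$, where $z$ runs over the training points. The last sum has second moment $\mathcal O(n/k)$. Thus

$$\|\boldsymbol y-\boldsymbol1/N\|+\|\lambda\boldsymbol a-\boldsymbol1/N\|\preceq k^{-1/2}.\tag{13}$$

For the full-sample fit, (4) gives $2\widehat{\mathrm{PE}}=\boldsymbol y^\top\boldsymbol a+\lambda a_0$. Here $a_0$ is bounded and $\lambda^2\preceq1/k$. For large $A$, (13) therefore gives, uniformly over central candidates,

$$\widehat{\mathrm{PE}}=\frac{1+o(1)}{2n\lambda}=n^{-1+o(1)}\sqrt k.\tag{14}$$

For a training fit, put $f_m=(N\lambda)^{-1}\sum_i\phi_i$. Equations (5) and (13) give $\|g-f_m\|\preceq1/(\lambda k)\preceq k^{-1/2}$. Since $\sum_iP'_N\phi_i\preceq n/k$, Lemma 2 also gives $|a_0-1|\le\lambda+|P'_Ng|\preceq k^{-1/2}$. Hence $\|u_m-f_m\|\preceq k^{-1/2}$. Conditioning on the training data, we obtain

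$$P'_{(m)}(u_m-f_m)^2\preceq1/k,\qquad|\eta_m(u_m-f_m)|\preceq(kn)^{-1/2}.\tag{15}$$

In $P'_{(m)}(\sum_i\phi_i)^2$, the cross terms have total mean $\mathcal O(n^2/k^2)$. The squared terms are covered by the moment calculations above. Consequently

$$\left|nP'_{(m)}f_m^2-vs^2\right|\preceq n/k+\sqrt k/n+\sigma,\qquad v:=\frac M{M-1}\pi^{d/2}\int q^2.\tag{16}$$

For an unordered pair $e$ of pooled sample points, write $K_\sigma(e)$ for their kernel value. Set $\xi_e=0$ if the points have the same fold index. Otherwise set $\xi_e=2$, $-1$, or $0$ according as two, one, or none of them belongs to $\mathcal X$. At $\sigma_j=4^{-j}$, direct summation gives

$$\frac nM\sum_m\eta_m(f_m)=sZ_j,\qquad Z_j:=\frac{\sigma_j^{-d/2}}N\sum_e\xi_eK_{\sigma_j}(e).$$

Combining this with (15) and (16), for large $A$ we have, uniformly,

$$W=sZ_j-vs^2/2+\mathcal O(1/\log n).\tag{17}$$

Define $\xi'_e$ and $Z'_j$ in the same way for the reciprocal estimator.

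### Step 4. Gaussian approximation given the pooled sample

The indices $j$ of the central widths form an interval of length $\ell\asymp\log n$. We show that, given the pooled sample, $(Z_j,Z'_j)_j/\sqrt{3v}$ can be coupled with a centered Gaussian vector $(G_j,G'_j)_j$ so that all coordinates differ by $\mathcal O(1/\log n)$, with conditional probability $1-o_p(1)$. The covariances are

$$\mathrm EG_iG_j=\mathrm EG'_iG'_j=c_{i-j},\qquad\mathrm EG_iG'_j=\frac{M-1}{3M}c_{i-j},\qquad c_i=\cosh(i\log4)^{-d/2}.\tag{18}$$

These are valid covariances, since $(c_{i-j})$ is the Gram matrix of the Gaussians of widths $\sigma_j$ normalized in $L_2(\mathbb R^d)$.

Let $R_n$ be $\log n$ times the largest central width, and put $\omega=nR_n^d\asymp(\log n)^{d-A}$. Join two points by an edge if their distance is at most $R_n$. Other pairs have kernel values below $e^{-(\log n)^2/2}$ and can be ignored.

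The expected number of points lying on an edge is $\mathcal O(n\omega)=o(n)$. Apply Proposition 2 first to their membership in $\mathcal X$ or $\mathcal X'$, and then, within each sample, to their plain and reciprocal fold indices. At a cost of $o_p(1)$ in conditional total variation, all these labels can be replaced by independent uniform labels. After this replacement, vertex-disjoint edges are independent, and

$$\mathrm E\xi_e=\mathrm E\xi'_e=0,\qquad\mathrm E\xi_e^2=\mathrm E\xi_e'^2=\frac32\left(1-\frac1M\right),\qquad\mathrm E\xi_e\xi'_e=\frac12\left(1-\frac1M\right)^2.$$

Let $\mathcal E$ be the set of edges that touch no other edge. The contribution of the remaining edges to $Z_j$ is centered. Its conditional variance is at most

$$C\sigma_j^{-d}n^{-2}\sum_{(e,e')}K_{\sigma_j}(e),$$

where the sum is over ordered pairs of distinct edges with a common vertex. This has expectation $\mathcal O(\omega)$. Restricting $Z_j$ and $Z'_j$ to $\mathcal E$ therefore changes them by $\preceq\sqrt\omega$.

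We have $K_{\sigma_i}K_{\sigma_j}=K_{\sigma_*}$ with $\sigma_*^{-2}=\sigma_i^{-2}+\sigma_j^{-2}$. Pairs outside $\mathcal E$ contribute a fraction $\mathcal O(\omega)$ of the expectation of $\sum_eK_{\sigma_*}(e)$. The moment calculations of Step 3 thus give

$$\sum_{e\in\mathcal E}K_{\sigma_*}(e)=2n^2(2\pi)^{d/2}\sigma_*^d\left(\int q^2\right)(1+\delta_{ij}),\qquad|\delta_{ij}|\preceq\omega.$$

Since $(2\sigma_*^2/(\sigma_i\sigma_j))^{d/2}=c_{i-j}$, the conditional covariance of the restricted and normalized vector differs entrywise from (18) by $\preceq\omega$.

This vector is a sum of independent terms of norm $\mathcal O(\sqrt\ell\,n^{b-1})$ and total variance $\mathcal O(\ell)$. Its third moments add up to $\preceq n^{b-1}$, so Proposition 1 applies with $\delta=1/\log n$. Finally, the operator inequality $\|\boldsymbol\Sigma_1^{1/2}-\boldsymbol\Sigma_2^{1/2}\|\le\|\boldsymbol\Sigma_1-\boldsymbol\Sigma_2\|^{1/2}$ lets us change the Gaussian covariance to (18) with a further error $\preceq\sqrt\omega$. Taking $A$ large completes the coupling.

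### Step 5. Locating the selected width

The sequence (18) is stationary in the logarithm of the width. Passing to such a sequence to study a maximum over scales is a classical device (Darling & Erdős, 1956).

Fix $w,w'\in(0,1)$. Split the indices of $G$ into the first $\lfloor w\ell\rfloor$ and the rest, and split those of $G'$ likewise using $w'$. The correlations in (18) are summable and bounded by some $c_*<1$ off the diagonal. At thresholds of size $(1+o(1))\sqrt{2\log\ell}$, the error in Proposition 3 is at most

$$\ell^{1-2/(1+c_*)+o(1)}\to0.$$

The four block maxima therefore have the same joint limit as for independent normal variables. After a common centering and multiplication by $\sqrt{2\log\ell}$, they converge to independent variables with distribution functions $\exp(-\beta e^{-x})$, for $\beta=w,1-w,w',1-w'$.

It follows that both first blocks win with limiting probability $ww'$. Moreover, all four maxima are of order $\sqrt{\log\log n}$, and both winning margins exceed $1/\log\log n$ with probability tending to one.

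By (17), the best central gain at $\sigma_j$ is $\Gamma(Z_j)+\mathcal O(1/\log n)$, where

$$\Gamma(z)=\max_s\,(sz-vs^2/2)$$

and $s$ runs over the powers of two allowed by (9). The function $\Gamma$ is increasing and does not depend on $j$. It satisfies $\Gamma(z)\ge z-v/2$. For $z>v$ its maximizing $s$ is at least $1$, so its slope there is at least $1$.

The best central gain is thus at least $c\sqrt{\log\log n}$, which exceeds the bound (11). Hence the selected candidate is central. Since the winning margin dominates all approximation errors, its width lies in the winning block.

Every exceptional event above has conditional probability $o_p(1)$ given the pooled sample. Therefore the selected values of $\log k/\log n$ for the plain and reciprocal estimators converge, conditionally, to independent uniform variables on $[1,2b]$. Equation (14) now gives both assertions of Theorem 1. □

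## C Proofs of Theorems 2–4

### Step 1. Identifying the permutation distribution

Under $\mathrm H_t$, we compare the randomly ordered pooled sample with an i.i.d. sample from $q$. Comparisons of this kind appear in Chung and Romano (2013) and Han and Niles-Weed (2024), and we include the short calculation needed here.

The likelihood ratio is $\mathrm E_{\boldsymbol\epsilon}\prod_{i=1}^{2n}(1+\epsilon_in^{-t/2}\psi(z_i))$, where $\boldsymbol\epsilon$ is a uniformly random balanced sign vector. A product of an odd number of distinct signs has mean zero, and a product of $2i$ distinct signs has mean $(-1)^i\binom ni/\binom{2n}{2i}$. With $\beta=n^{-t}\int\psi^2q$, the second moment of the likelihood ratio is

$$\sum_{i=0}^n\beta^{2i}\binom ni^2\Big/\binom{2n}{2i}\le\frac1{1-\beta^2}\to1.$$

The total variation distance between the two laws therefore tends to zero.

The permutation distribution is a function of the pooled sample. Under $\mathrm H_0$ it is the conditional distribution in Theorem 1. Thus, under either hypothesis, the permutation distribution function of $U$ converges to $F$ in probability. The convergence is uniform because $F$ is continuous. Since $T\to\infty$,

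$$\widehat p=F(U)+o_p(1),\qquad\widehat p'=F(U')+o_p(1).\tag{19}$$

Together with Theorem 1, this proves Theorem 2.

For the remaining theorems, assume $\mathrm H_t$ with $t<b$. Exchanging the samples replaces $\psi$ by $-\psi$, so it suffices to treat the plain estimator.

### Step 2. Bounding the error at $(\sigma_0,\lambda_0)$

The function $r-1$ is smooth and compactly supported in $(0,1)^d$, uniformly in $n$. For a fixed integer $i_0$, put

$$f=\sum_{i<i_0}\frac{(-\sigma_0^2\nabla^2/2)^i}{i!}(r-1).$$

This function is bounded and supported in the cube. For $x\ge0$ we have $|1-e^{-x}\sum_{i<i_0}x^i/i!|\le x^{i_0}$. By Plancherel's identity, the convolution of $f$ with the $N(0,\sigma_0^2\boldsymbol I)$ density is within $\mathcal O(\sigma_0^{2i_0})$ of $r-1$ in $L_2$. Choose $i_0$ so that this error is $\mathcal O(1/n)$.

Set $\theta^*_0=1$ and $\theta^*_i=k_0f(x_i)/((2\pi)^{d/2}Np(x_i))$. Then $r_{\boldsymbol\theta^*}-1$ is an unbiased estimate of that convolution. We obtain $\mathrm E\|r_{\boldsymbol\theta^*}-r\|^2\le Ck_0/n$ and $\|\boldsymbol\theta^*\|^2\le1+Ck_0^2/n\le2$. Since $\lambda_0\le2n^{-b}$,

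$$\|r_{\boldsymbol\theta^*}-r\|^2+\lambda_0\|\boldsymbol\theta^*\|^2\preceq n^{-b}.\tag{20}$$

Up to an additive constant, twice the objective in (1) equals

$$\mathcal L(\boldsymbol\theta)=\|r_{\boldsymbol\theta}-r\|_N^2-2\eta(r_{\boldsymbol\theta}-r)+\lambda\|\boldsymbol\theta\|^2.$$

Lemma 1 and (20) give $\mathcal L(\widehat{\boldsymbol\theta})\le\mathcal L(\boldsymbol\theta^*)\preceq n^{-b}$. Using Lemma 1 again, $\|u\|^2\preceq n^{-b}+\sqrt{k_0/n}\,\|u\|$. Hence $\|u\|^2\preceq n^{-b}$ at $(\sigma_0,\lambda_0)$.

### Step 3. Bounding the error and the width at the selected candidate

By Step 2 and Lemma 3 with $L=\log n$, the selected candidate satisfies $\|u_m\|^2\preceq n^{-b}$ for every $m$. This is Theorem 4(ii).

If its width has $k\ge k_0$, apply Lemma 4 to its first training fit. Case (b) would give

$$\sqrt{2\rho}=\min_{c\in\mathbb R}\|r-c\|\le\|u\|+\|g\|\preceq n^{-b/2},$$

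which contradicts $t<b$. So case (a) holds. Whether or not $k\ge k_0$, we conclude that $\bar k\preceq n^{1-b}$, and in particular $\bar k\le n^{1/3}$.

Extend the coefficient vector of this training fit by zeros to the full set of centers. By (7), the resulting vector satisfies

$$\|r_{\boldsymbol\theta}-r\|^2+\widehat\lambda\|\boldsymbol\theta\|^2\preceq n^{-b/2}.\tag{21}$$

### Step 4. Bounding the full-sample divergence estimate

Suppose that a candidate has $\bar k\preceq n^{1-b}$, and that for some $\beta\in(0,b]$ there is a vector $\boldsymbol\theta$ with $\|r_{\boldsymbol\theta}-r\|^2+\lambda\|\boldsymbol\theta\|^2\preceq n^{-\beta}$. We claim that

$$\widehat{\mathrm{PE}}\preceq\rho+n^{-\beta},\qquad\text{and}\qquad\widehat{\mathrm{PE}}\succeq\rho\ \text{ if }t<\beta.\tag{22}$$

The upper bound also holds under $\mathrm H_0$, with $\rho=0$.

Let $\delta=P_n-P'_n$. Since $\|r-1\|_\infty^2\le C\rho$, Lemma 1 gives, for $h\in\mathcal F$,

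$$|\delta(h)|\le|\eta(h)|+\|r-1\|_\infty\|h\|_n\preceq(\rho+n^{-b})^{1/2}\|h\|_n.\tag{23}$$

For $h=r_{\boldsymbol R(\boldsymbol h-\boldsymbol h')}$, we have $D_1=\delta(h)$ and $\|h\|_n^2\le D_1$. Thus $D_1\preceq\rho+n^{-b}$. Inserting $\boldsymbol\theta$ into the minimum defining $D_2$ gives $D_2\preceq\rho+n^{-\beta}$. The upper bound in (22) follows from (3).

For the lower bound, optimality in (1) gives

$$\boldsymbol h^\top\boldsymbol{Rh}-1\ge2P_nr-P'_nr^2-1-\mathcal L(\boldsymbol\theta).$$

The first three terms on the right add up to $2\rho+\mathcal O_p(\sqrt{\rho/n})$, and $\mathcal L(\boldsymbol\theta)\preceq n^{-\beta}$. So the left side is at least $\rho$ when $t<\beta$. With $h_0=r_{\boldsymbol{Rh}'}-1$, we also have

$$\boldsymbol h^\top\boldsymbol{Rh}-1=D_1-D_2+2\delta(h_0),\qquad\|h_0\|_n^2\le D_2.$$

By (23), $\rho\preceq D_1+\sqrt{\rho D_2}$. Hence $\rho\preceq D_1+D_2$, which proves (22).

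### Step 5. Conclusion

At the selected candidate, (21) allows us to apply (22) with $\beta=b/2$. Thus $U\to t$ in probability if $t<b/2$, and $U\ge b/2-o_p(1)$ otherwise. Equation (19) gives Theorem 3(i). Part (ii) follows because $F(\kappa)=\alpha<F(b/2)$ and $F$ is strictly increasing on $[1-b,1/2]$.

At $(\sigma_0,\lambda_0)$, (20) allows us to take $\beta=b$, so the observed estimate is $\succeq n^{-t}$. Under $\mathrm H_0$, the choice $\boldsymbol\theta=(1,0,\dots,0)$ in (22) gives $\widehat{\mathrm{PE}}\preceq n^{-b}$. By Step 1, the same bound holds for a randomly permuted dataset under $\mathrm H_t$. The expected fraction of permuted estimates above $n^{-(t+b)/2}$ therefore tends to zero, while the observed estimate exceeds this value with probability tending to one. This proves Theorem 4(i). □

## References

Balasubramanian, K., Li, T., & Yuan, M. (2021). On the optimality of kernel-embedding based goodness-of-fit tests. *Journal of Machine Learning Research*, *22*(1), 1–45.

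Chung, E., & Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *The Annals of Statistics*, *41*, 484–507.

Darling, D. A., & Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal*, *23*, 143–155.

Diaconis, P., & Freedman, D. (1980). Finite exchangeable sequences. *The Annals of Probability*, *8*, 745–764.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B., & Smola, A. (2012). A kernel two-sample test. *Journal of Machine Learning Research*, *13*, 723–773.

Hagrass, O., Sriperumbudur, B. K., & Li, B. (2024). Spectral regularized kernel two-sample tests. *The Annals of Statistics*, *52*, 1076–1101.

Han, Y., & Niles-Weed, J. (2024). *Approximate independence of permutation mixtures*. arXiv:2408.09341.

Hart, J. D. (1997). *Nonparametric smoothing and lack-of-fit tests*. New York: Springer.

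Ingster, Y. I., & Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. New York: Springer.

Kanamori, T., Hido, S., & Sugiyama, M. (2009). A least-squares approach to direct importance estimation. *Journal of Machine Learning Research*, *10*, 1391–1445.

Leadbetter, M. R., Lindgren, G., & Rootzén, H. (1983). *Extremes and related properties of random sequences and processes*. New York: Springer.

Li, Y. (2025). *Data-driven tuning in kernel specification tests: Selection asymptotics, validity, and power*. arXiv:2505.01161.

Pollard, D. (2002). *A user's guide to measure theoretic probability*. Cambridge: Cambridge University Press.

Ribero, M., Schrab, A., & Gretton, A. (2026). *Regularized f-divergence kernel tests*. arXiv:2601.19755.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B., & Gretton, A. (2023). MMD aggregated two-sample test. *Journal of Machine Learning Research*, *24*(194), 1–81.

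Sugiyama, M., Suzuki, T., Itoh, Y., Kanamori, T., & Kimura, M. (2011). Least-squares two-sample test. *Neural Networks*, *24*, 735–751.

Yamada, M., Suzuki, T., Kanamori, T., Hachiya, H., & Sugiyama, M. (2013). Relative density-ratio estimation for robust distribution comparison. *Neural Computation*, *25*, 1324–1370.
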